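\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}

\title{Likelihood-Ratio Power from Posterior Samplers:\\
The Cost of Comparing Latent Variable Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the cost of deciding between two latent variable models whose
marginal densities are intractable, when each model comes with a simulator and
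a posterior MCMC sampler. We construct a test whose power is arbitrarily close
to that of the exact likelihood-ratio test, and a relative goodness-of-fit test
that allows both models to be misspecified. For models at Hellinger distance
$\eps$, the second test has error probability $\alpha$ with
$O(\eps^{-2}\log(1/\alpha))$ observations and
$O(V\gamma^{-1}\eps^{-4}\log(1/\alpha))$ MCMC steps. Here $\gamma$ is the
spectral gap of the samplers and $V$ is a signal-to-noise ratio; the dimension
does not enter. We prove that the number of steps is optimal in all four
parameters, among all adaptive procedures that do not use exponentially many
observations or simulations. If either the simulators or the samplers are
withheld, the cost becomes exponential. This applies to the relative kernel
Stein and maximum mean discrepancy tests with any kernel. Ordering the models by
Kullback--Leibler divergence has exponential cost even with both resources.
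\end{abstract}

\section{Introduction}\label{sec:intro}

Factor models, mixture models, topic models and variational autoencoders define
the density of an observation by an integral over hidden variables. The integral
is usually intractable. A user of such a model can nevertheless simulate from
it, and can run a Markov chain Monte Carlo (MCMC) sampler for the posterior of
the hidden variables. This article asks how well these two operations allow one
to compare two models, and at what cost.

The existing frequentist tests for this purpose each rely on one of the two.
The test of \citet{Bou16} uses simulations to compare maximum mean discrepancies
(MMDs). The test of \citet{Kan23} uses posterior draws to compare kernel Stein
discrepancies (KSDs). \citet{Kan23} regard the likelihood-ratio test as the ideal
procedure, and turn to the KSD because tests built on Monte Carlo estimates of
marginal densities are difficult to calibrate and expensive to run. Their
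experiments indicate that posterior draws can give far more power than
simulations when the latent structure is low-dimensional, although the outcome
depends on the kernel. This leaves open whether the advantage is intrinsic, how
much of the power of the likelihood-ratio test can be recovered, and how many
MCMC steps that takes.

Some neighbouring questions are understood. \citet{GP24} characterize testing
between two distributions that can only be simulated. In their classes, a test
that uses the optimal number of observations needs enough simulations to learn
the distributions. Score-based criteria, such as the KSD and the Hyv\"arinen
score \citep{DM15,Shao19}, can be computed from posterior draws, but are
insensitive to isolated components \citep{WK20}. \citet{Aiy26} study which
evaluation metrics can be assessed from finite data. Marginal densities can be
estimated by path sampling \citep{GM98} and annealed importance sampling (AIS)
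\citep{Jar97,Neal01}, given samplers that mix at all temperatures between the
prior and the posterior. Finite-sample analyses include those of \citet{ARW16},
\citet{GTC25} and \citet{PCB26}, and oracle lower bounds are due to
\citet{Kol18} and \citet{Guo26}. These lower bounds concern a single normalizing
constant. They do not apply to a test, which need not estimate any density value
accurately.

In the present work, we show that simulation and posterior sampling together
recover the full power of the likelihood-ratio test, and we find the cost of
the comparison up to universal constants. The table below summarizes the results
for models on $\R^D$ with a Gaussian likelihood. In it, $V$ bounds the total
variance of the signal divided by the noise variance, $\gamma$ is the spectral
gap of the samplers, $\eps$ is the Hellinger distance between the models, and
$\alpha$ is the error probability. The first row assumes that $\min\{D,V\}$
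exceeds a constant multiple of $\log\{1/(\alpha\eps)\}$.

\begin{center}
\begin{tabular}{lll}
\hline
Task & Access to the models & Worst-case cost\\
\hline
Identify the true model & simulators and samplers &
 $\Theta(\eps^{-2}\log(1/\alpha))$ observations,\\
 & & $\Theta(V\gamma^{-1}\eps^{-4}\log(1/\alpha))$ steps\\
Identify the true model & simulators only (e.g., MMD) & $\exp\Omega(\min\{D,V\})$\\
Identify the true model & samplers only (e.g., KSD) & $\exp\Omega(\min\{D,V\})$\\
Order by KL divergence & simulators and samplers & $\exp\Omega(\min\{D,V\})$\\
\hline
\end{tabular}
\end{center}

The upper bounds hold for general likelihoods, and their ingredients have
precedents. We run AIS from a simulated observation to a real one. The chain
starts at the simulated latent, which is an exact posterior draw, as in
bidirectional Monte Carlo \citep{GGA15}. Unknown constants are removed by
comparing pairs of points, as in conditional distribution testing \citep{CRS15}
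and conditional noise-contrastive estimation \citep{CG18}. Robustness comes from
a bounded transform of the likelihood ratio, as in the Hellinger tests of
\citet{Bir13} and \citet{Bar11}. What makes the combination efficient is that
each model's density has to be accurate only under that same model, and only in
Hellinger distance. The main lower bound uses the paired perturbations of
\citet{Pan08}. We place them in a multimodal prior whose posteriors are all
strongly log-concave, so that no query can compare the weights of two modes
directly.

Section~\ref{sec:background} describes the access to the models and the
estimation of density ratios. Section~\ref{sec:test} presents the two tests and
their guarantees, and Section~\ref{sec:lower} presents the lower bounds. The
longer proofs are in Appendix~\ref{app:proofs}.

\section{Posterior samplers and latent variable models}\label{sec:background}

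In this section, we specify the operations available to a test, and show that
they give access to a marginal density up to a constant factor. Continuous and
discrete observations are treated together: densities are taken with respect to
a fixed measure on the observation space. We write
$H^2(P,Q)=\int(\sqrt p-\sqrt q)^2$, and $c,C$ denote positive universal
constants.

\subsection{Access to a model}\label{sec:access}

A latent variable model $P$ consists of a prior $P_Z$ on a Polish space and a
likelihood $p(x|z)>0$. Its marginal density is $p(x)=\int p(x|z)\dd P_Z(z)$, and
its posterior given $x$ is denoted by $\pi_x$. For two observations $a,x$ and
$\beta\in[0,1]$, define the \emph{bridge}
\[
 \pi^\beta_{a,x}(\mathrm dz)\propto p(a|z)^{1-\beta}p(x|z)^\beta P_Z(\mathrm dz).
\]
We assume that the ratios $p(x|z)/p(a|z)$ can be evaluated, and we count two
operations. A \emph{simulation} draws $(x,z)$ from the joint distribution. An
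\emph{MCMC step} draws from $\mathsf K(z,\cdot)$, where $\mathsf K$ is a Markov
kernel that leaves a chosen bridge $\pi$ invariant. The sampler has \emph{gap}
$\gamma\in(0,1]$ if each of these kernels satisfies
$\|\mathsf Kf\|_{L^2(\pi)}\le(1-\gamma)\|f\|_{L^2(\pi)}$ whenever $\E_\pi f=0$.
Exact sampling corresponds to $\gamma=1$.

The cost of our tests depends on the model through
\[
 V_P=\E_{z,z'\sim P_Z\otimes P_Z}\,\KL\bigl(p(\cdot|z)\,\|\,p(\cdot|z')\bigr).
\]

\paragraph{Gaussian likelihoods.}
Let $p(\cdot|z)=\mathcal N(g(z),\psi^2I)$ for an arbitrary map $g$. Then
$\pi^\beta_{a,x}=\pi_{(1-\beta)a+\beta x}$. A bridge is therefore an ordinary
posterior, and no tempered sampler is needed. Moreover,
$V_P=\mathrm{tr}\,\mathrm{Cov}[g(z)]/\psi^2$. For probabilistic PCA, where
$g(z)=Az$, this equals $\|A\|_F^2/\psi^2$, whatever the ambient dimension.

\paragraph{Topic models.}
In latent Dirichlet allocation, let $z$ be the vector of topic proportions. A
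bridge is then the posterior given a convex combination of two vectors of word
counts, and $V_P$ is proportional to the length of a document.

\subsection{Density ratios of latent variable models}\label{sec:ratio}

Let $J_P(a,x)=\KL(\pi_a\|\pi_x)+\KL(\pi_x\|\pi_a)$. The quantity $V_P$ is, up to a
factor of two, the average of this divergence.

\begin{lemma}\label{lem:V}
$\E_{a,x\sim P\otimes P}J_P(a,x)=2V_P$.
\end{lemma}

\begin{proof}
Let $\ell(x,z)=\log\{p(x|z)/p(x)\}$, and let $(x,z),(a,z')$ be independent
simulations. Then $\E\,\KL(\pi_x\|\pi_a)=\E\ell(x,z)+\E[-\ell(a,z)]$ and
$V_P=\E\ell(x,z)+\E[-\ell(x,z')]$. Each term is a KL divergence, hence well
defined in $[0,\infty]$, and $(a,z)$ has the same law as $(x,z')$.
\end{proof}

Call a simulation $(a,z_0)$ an \emph{anchor}. Given a point $x$ and an integer
$m\ge1$, obtain $z_j$ from $z_{j-1}$ by one MCMC step for $\pi^{j/m}_{a,x}$,
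for $1\le j<m$. Define $\hat p(x)$ and $W_P(x)$ by
\begin{equation}\label{eq:ais}
 \hat p(x)=\prod_{j=0}^{m-1}\left\{\frac{p(x|z_j)}{p(a|z_j)}\right\}^{1/m}
 =\frac{p(x)}{p(a)}\,W_P(x).
\end{equation}
This is the AIS estimator of $p(x)/p(a)$. It needs no burn-in, because
$z_0\sim\pi_a$.

\begin{lemma}[Hellinger accuracy]\label{lem:ais}
Suppose that the sampler has gap $\gamma$. For fixed $a,x$ and $z_0\sim\pi_a$,
\[
 \E W_P(x)=1,\qquad \E\bigl(\sqrt{W_P(x)}-1\bigr)^2\le\frac{J_P(a,x)}{\gamma m}.
\]
\end{lemma}

The proof is in Section~\ref{app:ais}. Unbiasedness is due to \citet{Jar97} and
\citet{Neal01}, and the role of the symmetrized divergence under exact sampling
was identified by \citet{GMS13}. The bound needs no moment condition on the
weight, whose variance may be infinite. Together with Lemma~\ref{lem:V}, it gives
\begin{equation}\label{eq:surrogate}
 \E\int\Bigl(\sqrt{p(a)\hat p(x)}-\sqrt{p(x)}\Bigr)^2\dd x\le\frac{2V_P}{\gamma m}.
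\end{equation}
Thus $\hat p$ behaves as an unnormalized density for a distribution close to $P$.
The factor $p(a)$ remains unknown, and our tests are designed not to need it.

\section{A relative goodness-of-fit test}\label{sec:test}

We now compare two models $P$ and $Q$, which may have different latent spaces and
likelihoods. The data $x_1,\dots,x_n$ are i.i.d.\ from an unknown distribution
$R$. Throughout this section, $h=H(P,Q)$ and $V\ge\max\{V_P,V_Q\}$.

\subsection{Problem setup}\label{sec:setup}

Let $\bar P=(P+Q)/2$, with density $\bar p$, and define
\[
 t(x,y)=\frac{q(x)p(y)-p(x)q(y)}{q(x)p(y)+p(x)q(y)},\qquad
 \Theta(R)=\E_{x,y\sim R\otimes\bar P}\,t(x,y).
\]
Our hypotheses are
\begin{equation}\label{eq:hyp}
 H_0:\Theta(R)\le0,\qquad H_1:\Theta(R)>0 .
\end{equation}
They are defined for every $R$, involve no kernel, and are invariant under changes
of coordinates. To interpret them, consider the following norm on functions with
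integral zero:
\[
 \|f\|_{P,Q}^2=\iint\frac{\{f(x)\bar p(y)-f(y)\bar p(x)\}^2}{q(x)p(y)+p(x)q(y)}\dd x\dd y .
\]
It is symmetric in the two models. The null states that $P$ is at least as close to
$R$ as $Q$ is, in this norm.

\begin{lemma}\label{lem:norm}
We have $h^2\le\|p-q\|^2_{P,Q}\le4h^2$. If $R$ has a density $r$ with
$\|r-p\|_{P,Q}<\infty$, then
$\|r-p\|_{P,Q}^2-\|r-q\|_{P,Q}^2=4\Theta(R)$.
\end{lemma}

\begin{proof}
Put $F=q(x)p(y)$ and $G=p(x)q(y)$. For $f=q-p$, the expression in braces equals
$F-G$. Now $(F-G)^2/(F+G)$ lies between $(\sqrt F-\sqrt G)^2$ and twice this
value, and $\iint(\sqrt F-\sqrt G)^2=2h^2-h^4/2\in[h^2,2h^2]$. This proves the
first claim. The difference of squared norms is
$2\langle q-p,r-\bar p\rangle_{P,Q}
=2\iint t(x,y)\{r(x)\bar p(y)-r(y)\bar p(x)\}$, and $t$ is antisymmetric.
\end{proof}

\subsection{Test procedure}\label{sec:procedure}

The function $t$ does not change if $p$ or $q$ is multiplied by a constant, so it
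can be estimated with \eqref{eq:ais}. It is also bounded, so the test can be
calibrated by betting \citep{WR24}, without a normal approximation.

\begin{algo}\label{alg:rel}
For each $i=1,\dots,n$, independently:
\begin{enumerate}
\item Simulate $y_i\sim\bar P$, one anchor from $P$, and one anchor from $Q$.
\item Compute $\hat p(x_i),\hat p(y_i)$ from the first anchor and
$\hat q(x_i),\hat q(y_i)$ from the second, using four conditionally independent
chains of length $m$.
\item Let $T_i$ be $t(x_i,y_i)$ with $\hat p,\hat q$ in place of $p,q$.
\end{enumerate}
Reject $H_0$ if $E_n=\int_0^1\prod_{i=1}^n(1+\lambda T_i)\dd\lambda\ge1/\alpha$.
\end{algo}

The algorithm uses $3n$ simulations and at most $4nm$ MCMC steps. For independent
$x\sim R$, $y\sim\bar P$, $a\sim P$ and $b\sim Q$, let
$\bar J=\E[J_P(a,x)+J_P(a,y)+J_Q(b,x)+J_Q(b,y)]$.

\begin{theorem}[Level and power]\label{thm:rel}
Suppose that both samplers have gap $\gamma$, and let $R$ be arbitrary.
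\begin{enumerate}
\item[(a)] Under $H_0$, Algorithm~\ref{alg:rel} rejects with probability at most
$\alpha\exp\{13n\bar J/(\gamma m)\}$. Under $H_1$, if $\bar J<\infty$, its power
tends to one as $n,m\to\infty$.
\item[(b)] Let $h>0$ and $m\ge256V/(\gamma h^2)$. If $H(R,P)\le h/100$, then $H_0$
holds, and the test rejects with probability at most $\alpha$. If
$H(R,Q)\le h/100$, then $H_1$ holds, and the test fails to reject with probability
at most $640\alpha^{-1}\exp(-nh^2/12800)$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{app:rel}. Part (a) needs no non-degeneracy condition,
and includes the case $P=Q$. Part (b) does not involve $\bar J$, and so needs no
moment condition on the data. It implies the following guarantee for model
selection.

\begin{corollary}\label{cor:select}
Let $V\ge1$, $0<\eps\le1$ and $0<\alpha\le1/2$. Take
$n=\lceil12800\,\eps^{-2}\log(640/\alpha^2)\rceil$ and
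$m=\lceil256V/(\gamma\eps^2)\rceil$. Select $\hat S=Q$ if Algorithm~\ref{alg:rel}
rejects, and $\hat S=P$ otherwise. For every $R$, with probability at least
$1-\alpha$,
\[
 H(R,\hat S)\le101\min\{H(R,P),H(R,Q)\}+\eps .
\]
If $R\in\{P,Q\}$ and $h\ge\eps$, then $\hat S=R$ with probability at least
$1-\alpha$. The number of MCMC steps is $O(V\gamma^{-1}\eps^{-4}\log(1/\alpha))$.
\end{corollary}

\begin{proof}
If $h\ge\eps$ and the minimum is at most $h/100$, apply
Theorem~\ref{thm:rel}(b). Otherwise both models satisfy the inequality, by the
triangle inequality.
\end{proof}

\subsection{Attaining the power of the likelihood-ratio test}\label{sec:np}

Corollary~\ref{cor:select} loses a constant factor in the sample size relative to a
test that knows $p$ and $q$. For the simple hypotheses $R=P$ and $R=Q$, this loss
can be removed with a Monte Carlo test \citep{Dwa57}.

\begin{algo}\label{alg:np}
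Draw one anchor from each model, and use these for all chains. Compute
$L_0=\sum_{i=1}^n\log\{\hat q(x_i)/\hat p(x_i)\}$. Compute the same statistic on
$B$ independent samples of size $n$ simulated from $P$, obtaining $L_1,\dots,L_B$.
Break ties at random, and reject if $L_0$ is among the
$\lfloor\alpha(B+1)\rfloor$ largest values.
\end{algo}

Let $\mathrm{pow}_n(\alpha)$ be the power of the most powerful level-$\alpha$ test
of $P^{\otimes n}$ against $Q^{\otimes n}$.

\begin{theorem}[Neyman--Pearson power]\label{thm:np}
If $R=P$, then Algorithm~\ref{alg:np} rejects with probability at most $\alpha$, for
any $m$ and $B$ and any Markov kernels. Suppose that $R=Q$ and that both samplers
have gap $\gamma$. If $0<\eta<\alpha/3$, $m\ge32nV/(\gamma\eta^4)$ and
$B\ge2\eta^{-2}\log(1/\eta)$, then it rejects with probability at least
$\mathrm{pow}_n(\alpha-3\eta)-4\eta$.
\end{theorem}

The proof is in Section~\ref{app:np}. For this test, a poor sampler can reduce the
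power but cannot inflate the type-I error. For fixed $\eta$ and $n\asymp h^{-2}$,
the number of MCMC steps is again of order $V\gamma^{-1}h^{-4}$.

\begin{remark}
Theorems~\ref{thm:rel}(b) and~\ref{thm:np} use the gap only through
\eqref{eq:surrogate}. The sampler of a model therefore has to mix only on bridges
between observations that are typical of that model.
\end{remark}

\section{Lower bounds}\label{sec:lower}

We now show that the cost in Corollary~\ref{cor:select} cannot be reduced, and that
both kinds of access are needed. Let $\mathcal G(D,V)$ be the class of models with
likelihood $\mathcal N(z,I)$ on $\R^D$ and a prior satisfying
$\mathrm{tr}\,\mathrm{Cov}[z]\le V$. A \emph{procedure} receives $n$ observations
from $R$. It may request $s$ simulations from each model and $N$ MCMC steps in
total. It chooses the model, the point $x\in\R^D$ and the starting state of each step
adaptively, and its computation is otherwise unrestricted. It \emph{solves the
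$(\eps,\alpha)$-problem} if it identifies $R\in\{P,Q\}$ with probability at least
$1-\alpha$, for all $P,Q\in\mathcal G(D,V)$ with $H(P,Q)\ge\eps$ and all samplers
with gap $\gamma$. We put
\[
 d=\min\{D,\lfloor V/10^5\rfloor\}.
\]

\subsection{The number of MCMC steps}

\begin{theorem}[Optimal cost]\label{thm:lower}
Let $2^{-d}\le\eps\le1/8$, $2^{-d}\le\alpha\le1/20$ and $0<\gamma\le1$. If a
procedure with $n+2s\le2^{(d-1)/2}$ solves the $(\eps,\alpha)$-problem, then
\[
 n\ge c\,\frac{\log(1/\alpha)}{\eps^2}\qquad\text{and}\qquad
 N\ge c\,\frac{V\log(1/\alpha)}{\gamma\,\eps^4}.
\]
\end{theorem}

The proof is in Section~\ref{app:lower}. When $d\ge C\log\{1/(\alpha\eps)\}$, the
procedure of Corollary~\ref{cor:select} satisfies the conditions of the theorem
and attains both bounds. Extra observations and simulations do not reduce the order
of $N$ until their number is exponential in $d$. Section~\ref{app:decoder} shows that
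the bound also holds when the prior is known and the joint density can be evaluated.

The exponent four has a simple origin. An observation is informative only through an
$\eps$-correlation with the weight of the mode in which it falls. A posterior draw
carries information of order $\eps^2/V$ about this weight, and hence of order
$\eps^4/V$ about the hypothesis.

\citet[Section~3.5]{Kan23} discuss a test based on thermodynamic integration, and
point to its cost. Such a test needs steps for the tempered distributions
proportional to $p(x|z)^\beta P_Z(\mathrm dz)$, $\beta\ge0$, which our procedures do
not have. In high dimensions these steps do not improve the worst case.

\begin{theorem}[Tempering]\label{thm:temper}
Let $d'=\min\{D,\lfloor V\rfloor\}$, $\eps\le c$, $\alpha\le1/20$ and
$1\le n\le c\alpha d'$. A procedure that solves the $(\eps,\alpha)$-problem with
tempered samplers of gap $\gamma$ has
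$s+\gamma N\ge c\,d'\eps^{-4}\log(1/\alpha)$.
\end{theorem}

The proof is in Section~\ref{app:temper}.

\subsection{Tests that use a single resource}

\begin{theorem}[Both resources are needed]\label{thm:single}
Let $d\ge5$, and consider a procedure that solves the $(1/8,1/20)$-problem.
\begin{enumerate}
\item[(a)] If $N=0$, then $n+2s>2^{(d-1)/2}$.
\item[(b)] If $s=0$, then $N\ge2^d/12$, for every $n$ and even if $\gamma=1$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{app:exp}. Part (a) covers the relative MMD test and
classifier tests. Part (b) covers the test of \citet{Kan23} and comparisons of
Hyv\"arinen scores. It extends the observation of \citet{WK20} to every use of the
samplers, including queries far from the data. Both parts allow kernels to be chosen
from the data. With both resources, the same problem is solved with $O(1)$
observations and simulations and $O(V/\gamma)$ steps.

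\subsection{Comparison by Kullback--Leibler divergence}

For misspecified models, the classical likelihood-ratio test compares $\KL(R\|P)$
with $\KL(R\|Q)$ \citep{Vuo89}. Our last result explains why we use the hypotheses
\eqref{eq:hyp} instead.

\begin{theorem}[Hardness of KL comparison]\label{thm:kl}
Let $d\ge32$ and $\gamma=1$. There is a distribution $R$ with the following property.
Suppose that a procedure finds the sign of $\KL(R\|P)-\KL(R\|Q)$ with probability at
least $2/3$, whenever $P,Q\in\mathcal G(D,V)$ and the two divergences are finite and
differ by at least $d/8$. Then $s+N\ge2^{d/8}/5$, even if the procedure knows $R$.
\end{theorem}

The proof is in Section~\ref{app:exp}. It hides the number of modes of the prior.
\citet{XP26} use a related device to prove lower bounds for diffusion sampling.

\section{Conclusion}

An intractable marginal density need not cost any statistical power. A simulator and
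a posterior sampler recover the power of the likelihood-ratio test, and of order
$V\gamma^{-1}\eps^{-4}\log(1/\alpha)$ MCMC steps are necessary and sufficient for the
comparison. The cost depends on the strength of the latent signal and not on the
ambient dimension, which supports the view of \citet{Kan23} that latent structure
should be exploited. In the worst case, however, posterior draws are useful only in
combination with simulations.

The constants have not been optimized, and we have not evaluated the tests
empirically. The power guarantees and the level of Algorithm~\ref{alg:rel} depend on
the gap, which is seldom known. The norm behind \eqref{eq:hyp} depends on the pair of
models, so it need not order three models transitively. Finally, the lower bounds are
worst-case statements about black-box samplers. They leave open the cost in fixed low
dimension, and the cost with tempering when $V$ is much larger than $D$.

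\appendix

\section{Proofs}\label{app:proofs}

We use the following standard facts \citep[Chapter~2]{Tsy09}: $\TV\le H$,
$H^2\le\KL\le\chi^2$, and $H^2(\mu^{\otimes n},\nu^{\otimes n})\le nH^2(\mu,\nu)$.
The two error probabilities of any test of $\mu$ against $\nu$ sum to at least
$1-\TV(\mu,\nu)$. They also sum to at least $\frac12e^{-\KL(\mu\|\nu)}$ (the
Bretagnolle--Huber inequality). Writing $\|f\|_\mu$ for the $L^2(\mu)$ norm, the
triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:change}
 \bigl|\|f\|_\mu-\|f\|_\nu\bigr|\le\|f\|_\infty H(\mu,\nu),\qquad
 |\E_\mu f-\E_\nu f|\le(\|f\|_\mu+\|f\|_\nu)H(\mu,\nu).
\end{equation}
These also apply when $f$ depends on independent auxiliary randomness.

\subsection{Accuracy of the density ratio: Lemma~\ref{lem:ais}}\label{app:ais}

Let $f_j>0$ be the density of $\pi^{j/m}_{a,x}$ with respect to $P_Z$, and let
$\mathsf K_j$ be the corresponding kernel. Extend the chain to $z_m$ by one more
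step. The normalizing constants telescope, so
$W=W_P(x)=\prod_{j<m}(f_{j+1}/f_j)(z_j)$. By induction and invariance, the law of
$z_j$ weighted by the first $j$ factors has density $f_j$. Hence $\E W=1$.

We may assume that $J=J_P(a,x)$ is finite. Work in $L^2(P_Z)$, and put
$v_j=\sqrt{f_j}$ and $\delta_j=\|v_{j+1}-v_j\|$. The function
$\ell(z)=\log\{p(x|z)/p(a|z)\}$ is integrable under $f_0$ and $f_m$, and so under
each $f_j$. The two KL divergences between $f_j$ and $f_{j+1}$ sum to
$(\E_{f_{j+1}}\ell-\E_{f_j}\ell)/m$. Since $H^2\le\KL$ and
$J=\E_{f_m}\ell-\E_{f_0}\ell$, we obtain
\begin{equation}\label{eq:steps}
 \sum_{j<m}\delta_j^2\le\frac J{2m}.
\end{equation}

Now weight the law of $z_j$ by the square root of the product of the first $j$
factors, and write its density as $u_jv_j$. Then $u_0=v_0$ and
$\E\sqrt W=\langle u_m,v_m\rangle$. The next factor changes the density to
$u_jv_{j+1}$. The next step changes it to $u_{j+1}v_{j+1}$, where
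\[
 u_{j+1}=S_{j+1}u_j,\qquad S_ju=v_j\,\mathsf K_j^*(u/v_j),
\]
and $\mathsf K^*_j$ is the adjoint in $L^2(f_j\dd P_Z)$. The operator $S_j$ fixes
$v_j$, and maps $v_j^\perp$ into itself with norm at most $1-\gamma$. In particular
$\|u_j\|\le1$.

Write $u_j=A_jv_j+r_j$ with $r_j\perp v_j$, and put $b_j=\|r_j\|$. Then $A_0=1$,
$b_0=0$ and $0\le A_j\le1$. Moreover,
\begin{align*}
 b_{j+1}&\le(1-\gamma)\|u_j-A_jv_{j+1}\|\le(1-\gamma)(b_j+\delta_j),\\
 A_{j+1}&=\langle u_j,v_{j+1}\rangle
 =A_j(1-\delta_j^2/2)+\langle r_j,v_{j+1}-v_j\rangle
 \ge A_j-\delta_j^2/2-b_j\delta_j .
\end{align*}
Regard $b$ and $\delta$ as vectors indexed by $0\le j<m$. The first line gives
$|b|\le(1-\gamma)(|b|+|\delta|)$, that is, $|b|\le(\gamma^{-1}-1)|\delta|$. Summing
the second line gives $1-A_m\le|\delta|^2/\gamma$. By \eqref{eq:steps},
$\E(\sqrt W-1)^2=2(1-A_m)\le J/(\gamma m)$.\qed

\subsection{The relative test: Theorem~\ref{thm:rel}}\label{app:rel}

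The $T_i$ are i.i.d.\ copies of a variable $T\in(-1,1)$. At a pair $(x,y)$, put
$F=q(x)p(y)$ and $G=p(x)q(y)$. The densities at the anchors cancel, so
\[
 T=\frac{\hat F-\hat G}{\hat F+\hat G},\qquad
 \hat F=F\,W_Q(x)W_P(y),\qquad \hat G=G\,W_P(x)W_Q(y).
\]

\paragraph{From moments to error probabilities.}
Markov's inequality gives
\begin{equation}\label{eq:level}
 \Pr(E_n\ge1/\alpha)\le\alpha\exp\{n\max(\E T,0)\}.
\end{equation}
Suppose that $\E T\ge\mu>0$ and $\E T^2\le v$, where $\mu\le2v$. For $\lambda$ in the
interval $[\mu/(8v),\mu/(4v)]\subset[0,1/2]$,
\[
 \E(1+\lambda T)^{-1}\le1-\lambda\mu+2\lambda^2v\le1-\mu^2/(16v).
\]
Restrict the integral defining $E_n$ to this interval, and apply Jensen's inequality
to bound $\E[1/E_n]$. Markov's inequality then gives
\begin{equation}\label{eq:power}
 \Pr(E_n<1/\alpha)\le\frac{8v}{\mu\alpha}\exp\Bigl(-\frac{n\mu^2}{16v}\Bigr).
\end{equation}

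\paragraph{Part (a).}
Condition on $x,y$ and on the anchor observations $a,b$. Let $1+\Delta_k$,
$k=1,\dots,4$, be the square roots of the four weights, and let
$\ell=\frac12\log(F/G)$. For fixed signs $s_k$,
\[
 t=\tanh\ell,\qquad T=\tanh\Bigl(\ell+\sum_ks_k\log(1+\Delta_k)\Bigr).
\]
We claim that $|T-t-(1-t^2)\sum_ks_k\Delta_k|\le12|\Delta|^2$. If $|\Delta|>1/2$, the
left side is at most $2+2|\Delta|\le12|\Delta|^2$. Otherwise
$|\log(1+\Delta_k)-\Delta_k|\le\Delta_k^2$, and the sum of logarithms is at most
$3|\Delta|$ in absolute value. The claim then follows from Taylor's theorem and
$|\tanh''|\le1$.

Each weight has conditional mean one, so $\E\Delta_k=-\frac12\E\Delta_k^2$. By
Lemma~\ref{lem:ais},
\[
 |\E T-\Theta(R)|\le13\,\E|\Delta|^2\le13\bar J/(\gamma m).
\]
The bound on the level follows from \eqref{eq:level}. Under $H_1$, for all large $m$
we may apply \eqref{eq:power} with $\mu=\Theta(R)/2$ and $v=1$.

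\paragraph{Part (b).}
Let $\zeta_P^2$ be the left side of \eqref{eq:surrogate}, and define $\zeta_Q^2$ in
the same way. Then $\zeta^2=\zeta_P^2+\zeta_Q^2\le4V/(\gamma m)\le h^2/64$. When
$(x,y)\sim Q\otimes P$, the weights $W_Q(x)$ and $W_P(y)$ are independent with mean
one. Therefore
\[
 \E\iint(\hat F^{1/2}-F^{1/2})^2=2-2(1-\zeta_P^2/2)(1-\zeta_Q^2/2)\le\zeta^2,
\]
and the same holds for $\hat G$ and $G$.

Let $\phi$ and $\hat\phi$ be the polar angles of $w=(F^{1/2},G^{1/2})$ and
$\hat w=(\hat F^{1/2},\hat G^{1/2})$. Then $t=\cos2\phi$ and $T=\cos2\hat\phi$, so
\[
 (F+G)(T-t)^2\le4|w|^2\sin^2(\hat\phi-\phi)\le4|\hat w-w|^2 .
\]
Exchanging $x$ and $y$ exchanges $F$ and $G$. It changes the sign of $t$, and changes
the sign of $T$ in distribution. Consequently,
\begin{align*}
 \|T-t\|^2_{Q\otimes P}&=\tfrac12\,\E\iint(F+G)(T-t)^2\le4\zeta^2\le h^2/16,\\
 \E_{Q\otimes P}T&=\tfrac12\,\E\iint(F-G)T=\tfrac12\,\E\iint(F+G)tT=\E_{Q\otimes P}[tT],
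\end{align*}
and $\E_{Q\otimes Q}T=0$. By Lemma~\ref{lem:norm},
$\|t\|^2_{Q\otimes P}=\frac12\|p-q\|^2_{P,Q}\in[h^2/2,2h^2]$. It follows that
\[
 \E_{Q\otimes P}T\ge\|t\|_{Q\otimes P}(\|t\|_{Q\otimes P}-h/4)\ge0.32h^2,\qquad
 \|T\|_{Q\otimes P}\le1.67h .
\]
By \eqref{eq:change}, $\|T\|_{Q\otimes Q}\le2.67h$. Hence
$\E_{Q\otimes\bar P}T\ge0.16h^2$ and $\|T\|_{Q\otimes\bar P}\le2.67h$.

If $H(R,Q)\le h/100$, another use of \eqref{eq:change} gives
\[
 \|T\|_{R\otimes\bar P}\le2.68h,\qquad
 \E_{R\otimes\bar P}T\ge(0.16-0.0535)h^2\ge h^2/10 .
\]
Apply \eqref{eq:power} with $\mu=h^2/10$ and $v=8h^2$. If $H(R,P)\le h/100$, then
$\E T\le-h^2/10$ by symmetry, and \eqref{eq:level} applies. The same calculation with
$t$ in place of $T$ gives the sign of $\Theta(R)$ in both cases.\qed

\subsection{Neyman--Pearson power: Theorem~\ref{thm:np}}\label{app:np}

Break ties by ordering the pairs $(L_b,U_b)$ lexicographically, where the $U_b$ are
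independent uniform variables. If $R=P$, these pairs are i.i.d.\ given the anchors.
This proves the claim about the level.

Now fix the anchors. Let $\omega\sim\Lambda$ be a random seed that drives the two
chains at one point, so that $\hat p$ and $\hat q$ are functions of $(x,\omega)$. Let
$\tilde P$ and $\tilde Q$ be the probability measures proportional to
$\hat p\dd x\dd\Lambda$ and $\hat q\dd x\dd\Lambda$; the total masses are almost
surely finite by Lemma~\ref{lem:ais}. Up to an additive constant, the statistic $L$ is
exactly the log-likelihood ratio of $\tilde Q^{\otimes n}$ to $\tilde P^{\otimes n}$.

Put $\xi_P=\|\sqrt{W_P}-1\|_{P\otimes\Lambda}$, and define $\xi_Q$ likewise.
Normalizing $\sqrt{W_P}$ in $L^2(P\otimes\Lambda)$ moves it by at most $\xi_P$, so
$H(\tilde P,P\otimes\Lambda)\le2\xi_P$. By \eqref{eq:surrogate},
\[
 \E[2\sqrt n(\xi_P+\xi_Q)]\le4\sqrt{2nV/(\gamma m)}\le\eta^2 .
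\]
Thus, with probability at least $1-\eta$ over the anchors, $\tilde P^{\otimes n}$ is
within total variation $\eta$ of $(P\otimes\Lambda)^{\otimes n}$, and the same holds
for $Q$. Fix such anchors, and write $\kappa=\mathrm{pow}_n(\alpha-3\eta)$.

The most powerful test of $P$ against $Q$ at level $\alpha-3\eta$ has size at most
$\alpha-2\eta$ under $\tilde P$ and power at least $\kappa-\eta$ under $\tilde Q$. By
the Neyman--Pearson lemma, the same is true of some rejection region $\mathcal U$ that
is an upper set for $(L,U)$. This region has probability at most $\alpha-\eta$ under
$P$ and at least $\kappa-2\eta$ under $Q$.

The algorithm rejects if $(L_0,U_0)\in\mathcal U$ and at most $\alpha B-1$ of the
simulated pairs lie in $\mathcal U$. Since $\eta B\ge2$, Hoeffding's inequality shows
that the second condition fails with probability at most $\exp(-\eta^2B/2)\le\eta$.
The power is therefore at least $\kappa-4\eta$.\qed

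\subsection{A family of multimodal priors}\label{app:family}

Theorems~\ref{thm:lower}, \ref{thm:single} and~\ref{thm:kl} use one family of priors.
They are supported on the first $d$ coordinates. The remaining coordinates of every
observation are standard normal and do not affect the posteriors, so we work in $\R^d$.

Let $\rho=\sqrt V/10$, so that $\rho^2\ge1000d$. Put
\[
 K=2^d,\qquad \theta_*=\rho^2/32,\qquad \eta_0=e^{-\rho^2/9}.
\]
Let $\ball$ be the closed centred ball of radius $10\rho$. By a volume comparison, the
centred ball of radius $8\rho$ contains points $b_1,\dots,b_K$ at mutual distance at
least $4\rho$. Let the \emph{cell} $C_j$ and the \emph{halo} $C_j^+$ be the open balls
about $b_j$ of radii $\rho$ and $2\rho$. The halos are disjoint subsets of $\ball$.
For $\theta\in[0,\rho^2/16]^K$, define
\[
 u_j(z)=\bigl(1-|z-b_j|^2/\rho^2\bigr)_+^2,\qquad
 \Pi_\theta(\mathrm dz)=Z_\theta^{-1}\,1_\ball(z)\exp\Bigl(\sum_j\theta_ju_j(z)\Bigr)\dd z .
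\]
Each $u_j$ is continuously differentiable and $(2/\rho)$-Lipschitz. Let
$P_\theta\in\mathcal G(D,V)$ be the model with prior $\Pi_\theta$, and let
$\pi_{\theta,x}$ be its posterior. For a scalar $r$, write
$M(r)=\int_{C_j}e^{ru_j}\dd z$. Let $\bar x$ be the projection of $x$ onto $\ball$, and
let $j(x)$ index a centre nearest to $\bar x$.

\begin{lemma}\label{lem:family}
The following hold for all such $\theta$ and all $x\in\R^d$.
\begin{enumerate}
\item[(a)] Every $L$-Lipschitz function has variance at most $2L^2$ under
$\pi_{\theta,x}$.
\item[(b)] The posterior $\pi_{\theta,x}$ gives mass at most $\eta_0$ to
$\bigcup_{k\ne j(x)}C_k$. If $\theta'_{j(x)}=\theta_{j(x)}$, then
$\TV(\pi_{\theta,x},\pi_{\theta',x})\le\eta_0$.
\item[(c)] For $r\ge\theta_*-1$, we have $\vol(\ball)\le e^{-13d}M(r)$ and
$(\log M)'(r)\ge1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Hessian of $u_j$ is at most $8\rho^{-2}I$ off the boundary of $C_j$, and the cells
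are disjoint. The posterior potential $U_\theta(z)=|z-x|^2/2-\sum_j\theta_ju_j(z)$ is
therefore $\frac12$-strongly convex on $\ball$. A measure with such a potential on a
convex set satisfies $\Var f\le2\,\E|\nabla f|^2$ \citep{BL76}. This is (a).

For (b), let $j=j(x)$, and let $z^*$ minimize $|z-x|^2/2-\theta_ju_j(z)$ over $\ball$.
If $z^*\notin C_j$, then $\nabla u_j(z^*)=0$, and the first-order condition shows that
$z^*=\bar x$. In either case $|z^*-b_k|\ge2\rho$ for every $k\ne j$. Hence
$\nabla u_k(z^*)=0$ for these $k$, and by convexity $z^*$ also minimizes $U_\theta$.

Set $U_\theta=\infty$ outside $\ball$. For each unit vector $w$, the function
$U_\theta(z^*+rw)-r^2/4$ is convex in $r\ge0$ with nonnegative right derivative at zero,
and is thus nondecreasing. In polar coordinates, this shows that $|z-z^*|$ is
stochastically smaller than the norm of an $\mathcal N(0,2I)$ vector. A Chernoff bound
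gives
\[
 \pi_{\theta,x}(|z-z^*|\ge\rho)\le\Pr(2\chi^2_d\ge\rho^2)\le2^{d/2}e^{-\rho^2/8}\le\eta_0 .
\]
This proves the first claim. The second follows because the two posteriors are
proportional on a set to which each gives mass at least $1-\eta_0$.

For (c), note that $u_j\ge9/16$ within distance $\rho/2$ of $b_j$. Thus
$M(r)\ge2^{-d}e^{9r/16}M(0)$. The first claim follows from $r\ge30d$ and
$\vol(\ball)=10^dM(0)$. By convexity,
$(\log M)'(r)\ge r^{-1}\log\{M(r)/M(0)\}\ge1/2$.
\end{proof}

The same tail bound shows that an observation whose latent lies in $C_j$ belongs to
$C_j^+$ with probability at least $1-\eta_0$.

\subsection{The optimal cost: Theorem~\ref{thm:lower}}\label{app:lower}

For the bound on $n$, take two point-mass priors with $H(P,Q)=\eps$. Then
$\KL(P\|Q)=-4\log(1-\eps^2/2)\le3\eps^2$, and so $2\alpha\ge\frac12e^{-3n\eps^2}$.

For the bound on $N$, let $\delta=8\eps\le1$, and draw $\sigma$ uniformly from
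$\{\pm1\}^{K/2}$. Group the cells into pairs, and put
\[
 \theta_{2j-1}(\sigma)=\theta_*+\delta\sigma_j,\quad
 \theta_{2j}(\sigma)=\theta_*-\delta\sigma_j,\qquad
 P=P_{\theta(\sigma)},\quad Q=P_{\theta(-\sigma)} .
\]
All these priors have the same normalizing constant $Z$. We use \emph{lazy samplers}.
With probability $\gamma$, a step is a \emph{refresh} and returns an independent
posterior draw. Otherwise it returns its starting state. These samplers have gap
$\gamma$. We tell the procedure which steps are refreshes.

\paragraph{Separation.}
Let $S$ be the union of the halos of the cells that have parameter $\theta_*+\delta$
under $P$. The difference of the two priors is positive on these cells, negative on the
other cells, and zero elsewhere. By Lemma~\ref{lem:family}(c),
$Z\le2KM(\theta_*+\delta)$ and $M(\theta_*-\delta)\le e^{-\delta}M(\theta_*+\delta)$.
Hence
\begin{align*}
 H(P,Q)\ge P(S)-Q(S)
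 &\ge(1-2\eta_0)\frac{K}{2Z}\{M(\theta_*+\delta)-M(\theta_*-\delta)\}\\
 &\ge(1-2\eta_0)\frac{1-e^{-\delta}}4>\frac\delta8=\eps .
\end{align*}
The procedure therefore errs with probability at most $\alpha$ under each of the
hypotheses $R=P$ and $R=Q$, also after averaging over $\sigma$.

\paragraph{Localizing the samplers.}
In a refresh at $x$, replace every parameter other than $\theta_{j(x)}$ by zero. The
expected number of refreshes is at most $\gamma N$. By Lemma~\ref{lem:family}(b), each
error probability changes by at most $\gamma N\eta_0$. Every answer now depends on a
single coordinate of $\sigma$, determined by the query.

\paragraph{Observations and simulations.}
Give the procedure, at the start, the latents of all $n$ observations and $2s$
simulations. It can add the Gaussian noise itself. Label each latent by the pair of
cells that contains it, if there is one. The law of a label depends neither on $\sigma$
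nor on the model. The probability that a pair receives two latents is at most
$(n+2s)^2/K\le1/2$. Condition on labels for which this does not happen.

A latent outside the cells is uniform there. A latent in pair $j$ has a density
$g_{j,\sigma_j}$ if it comes from $P$, and $g_{j,-\sigma_j}$ if it comes from $Q$, where
$|\log(g_{j,+}/g_{j,-})|\le2\delta$. After averaging over $\sigma$, the latents thus have
the same joint law under both hypotheses. Given the latents, the $\sigma_j$ are
independent under each hypothesis, and their log-odds under the two hypotheses differ by
at most $4\delta$.

\paragraph{MCMC steps.}
Each answer multiplies the likelihood of $\sigma$ by a function of one coordinate, and
this function is the same under both hypotheses. The independence and the bound $4\delta$
therefore persist after any history of adaptive queries.

Consider a refresh at $x$, and let $u=u_{j(x)}$. Let $f_\pm$ be the localized posterior
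densities with parameter $\theta_*\pm\delta$. Given the history, the answer has density
$\lambda f_++(1-\lambda)f_-$ under one hypothesis and $\lambda'f_++(1-\lambda')f_-$ under
the other. The logistic function is $\frac14$-Lipschitz, so $|\lambda-\lambda'|\le\delta$.
Also $f_+/f_-=e^{2\delta u}/\E_{f_-}e^{2\delta u}\ge e^{-2}$, so both mixtures are at least
$e^{-2}f_-$. By Lemma~\ref{lem:family}(a), their $\chi^2$ divergence is at most
\[
 e^2\delta^2\int\frac{(f_+-f_-)^2}{f_-}\le e^2\delta^2\,\Var_{f_-}\bigl(e^{2\delta u}\bigr)
 \le2e^2\delta^2\Bigl(\frac{4e^2\delta}{\rho}\Bigr)^2\le\frac{C\eps^4}V .
\]
By the chain rule, the KL divergence between the two laws of the transcript is at most
$C\gamma N\eps^4/V$. The Bretagnolle--Huber inequality, applied conditionally on the
labels, yields
\[
 2\alpha+2\gamma N\eta_0\ge\tfrac14\exp(-C\gamma N\eps^4/V).
\]

If $\gamma N\eta_0\le\alpha$, then
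$C\gamma N\eps^4/V\ge\log\{1/(16\alpha)\}\ge c\log(1/\alpha)$, because $\alpha\le1/20$.
Otherwise, since $V\ge10^5d$ and $\alpha,\eps\ge2^{-d}$,
\[
 \gamma N>2^{-d}e^{V/900}\ge Vd\,2^{4d}\ge V\eps^{-4}\log(1/\alpha).
\]
In both cases the claim follows.\qed

\subsection{Exponential lower bounds: Theorems~\ref{thm:single} and~\ref{thm:kl}}\label{app:exp}

Theorem~\ref{thm:single}(a) is the case $N=0$ of Theorem~\ref{thm:lower}. For the other
two statements we use exact samplers, and couple the run of the procedure with a reference
run, one query at a time. The coupling fails with probability at most the expected sum,
along the reference run, of the total variation distances between the answers.

\paragraph{Theorem~\ref{thm:single}(b).}
Let $P_0$ be the model with $\theta=0$. Let $P'$ have $\theta_I=\theta_*$ at a uniformly
random index $I$, and zeros elsewhere. Then $P'(C_I^+)\ge1-\eta_0-e^{-13d}$. The density
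of $P_0$ is at most $1/\vol(\ball)$, so $P_0(C_I^+)\le5^{-d}$. Thus $H(P_0,P')>1/8$.

Take $R=P_0$, and let $(P,Q)$ be either $(P_0,P')$ or $(P',P_0)$. In the reference run,
both samplers are those of $P_0$, so the queries are independent of $I$. By
Lemma~\ref{lem:family}(b), an answer at $x$ changes by at most $\eta_0$ in total variation
unless $j(x)=I$. Each of the two runs is therefore within $N(1/K+\eta_0)\le2N/K$ of the
reference run. The error probabilities sum to at least $1-4N/K$, which forces
$N\ge K/12$.\qed

\paragraph{Theorem~\ref{thm:kl}.}
Let $R$ be uniform on $C_1^+$, and let $k=\lfloor2^{d/4}\rfloor$. Let $P$ and $Q$ have
parameters $\theta_*1_{S_P}$ and $\theta_*1_{S_Q}$, where $S_P,S_Q$ are independent
uniformly random subsets of $\{2,\dots,K\}$. Their sizes are either $(k,k^2)$ or $(k^2,k)$.

For $x\in C_1^+$ we have $j(x)=1$. For either parameter $\theta$,
Lemma~\ref{lem:family}(b) gives
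\[
 \frac{Z_0\,p_0(x)}{Z_\theta\,p_\theta(x)}
 =\E_{\pi_{\theta,x}}\exp\Bigl(-\sum_j\theta_ju_j\Bigr)\in[1-\eta_0,1].
\]
Both divergences are finite, and their difference $\E_R\log(q/p)$ is within $2\eta_0$ of
$\log(Z_P/Z_Q)$. The normalizing constant for a set $S$ is
$\vol(\ball)+|S|\{M(\theta_*)-M(0)\}$, and $\vol(\ball)\le M(\theta_*)-M(0)$. The larger
constant thus exceeds the smaller by a factor of at least $k^2/(k+1)\ge k-1$. The
difference of divergences has opposite signs in the two cases, and its magnitude is at
least $\log(k-1)-2\eta_0\ge d/8$.

Suppose that $s+N<2^{d/8}/5$, and perform all simulations at the start. In the reference
run, the $s$ latents of each model lie in distinct cells chosen uniformly from
$C_2,\dots,C_K$, with density proportional to $e^{\theta_*u_j}$ in cell $j$. The sampler of
that model uses the parameter $\theta_*$ on these cells and zero on the others. This run
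does not depend on the sizes of $S_P$ and $S_Q$.

In the actual run, the latents of a model fail to lie in distinct cells of its set with
probability at most $se^{-13d}+s^2/(2k)\le s^2/k$. Conditionally on no failure, they have
the reference law, and each other index belongs to the set with probability at most
$k^2/(K-1)$. By Lemma~\ref{lem:family}(b), the actual run is within
\[
 2s^2/k+N\{k^2/(K-1)+\eta_0\}<1/10
\]
of the reference run. The two error probabilities then sum to more than $4/5$, which
contradicts the assumption.\qed

\subsection{Tempered samplers: Theorem~\ref{thm:temper}}\label{app:temper}

In this section we write $d$ for $d'$. For a symmetric matrix $A$ with zero diagonal, let
$f_A(z)=\frac12z^\top Az$. Let $\Pi_A\propto e^{f_A}$ be the Ising measure on
$\{\pm1\}^d$, and let $Z(A)=\E_{\Pi_0}e^{f_A}$. These priors define models in
$\mathcal G(D,V)$. We write $\|A\|$ for the operator norm, and
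$\langle A,A'\rangle=\sum_{k<l}A_{kl}A'_{kl}$, with associated norm $|A|$.

Every tempered posterior, including the prior, has the form $\nu\propto e^{f_A(z)+w^\top z}$.
\citet{EKZ22} prove that an Ising measure with any external field and an interaction matrix
$0\preceq A'\prec I$ satisfies $(1-\|A'\|)\Var f\le\sum_k\E\,\Var(f\,|\,z_{-k})$. If
$\|A\|\le1/4$, we may take $A'=A+I/4$. For symmetric $B$ with zero diagonal, this gives
\begin{equation}\label{eq:ising}
 \Var_\nu f_B\le2\,\E_\nu\sum_k(Bz)_k^2\le2d\|B\|^2 .
\end{equation}

Let $\delta>0$ be below a small universal constant, and put $\tau=\delta/d$. Let the entries
of $A$ above the diagonal be i.i.d.\ $\mathcal N(0,\tau^2)$. Give $P$ the prior $\Pi_A$ and
$Q$ the prior $\Pi_0$, and use lazy samplers.

\paragraph{Separation.}
With probability at least $1-Ce^{-cd}$, we have $\|A\|\le C\delta/\sqrt d$ and
$\delta^2/4\le|A|^2\le\delta^2$ \citep[Chapters~3 and~4]{Ver18}. Fix such an $A$. The
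statistic $f_A(x)$ has mean zero under $Q$, and mean $\mu=\E_{\Pi_A}f_A$ under $P$. By
convexity of $r\mapsto\log Z(rA)$ and the inequality $e^u\ge1+u+u^2/2+u^3/6$,
\[
 \mu\ge\log Z(A)\ge\log\bigl(1+|A|^2/2+\mathrm{tr}(A^3)/6\bigr)\ge\delta^2/10 ,
\]
where we used $|\mathrm{tr}(A^3)|\le2\|A\||A|^2$. Write $x=z+\xi$, so that
$f_A(x)=f_A(z)+\xi^\top Az+f_A(\xi)$. By \eqref{eq:ising}, the variance under either model is
at most $3d\|A\|^2+|A|^2\le C\delta^2$. Then \eqref{eq:change} gives
$H(P,Q)\ge\mu/(\mu+C\delta)\ge c_1\delta$ for a universal $c_1>0$. We take $\delta=\eps/c_1$.

\paragraph{Planting.}
We use the planting device \citep[see, e.g.,][]{AC08}. Let $z_1,\dots,z_n$ be the latents of
the data, and put $\Phi=\sum_iz_iz_i^\top-nI$. Let $\mathcal L_Q$ and $\mathcal L_P$ be the
laws of $(A,z_1,\dots,z_n)$ when $R=Q$ and when $R=P$. Let $\mathcal L'$ be the law under which
the $z_i$ are i.i.d.\ uniform and $A=G+\tau^2\Phi$, with $G$ an independent copy of the
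original Gaussian matrix. Then
\[
 \frac{\mathrm d\mathcal L_P}{\mathrm d\mathcal L_Q}=\frac{e^{\langle A,\Phi\rangle}}{Z(A)^n},\qquad
 \frac{\mathrm d\mathcal L'}{\mathrm d\mathcal L_Q}=e^{\langle A,\Phi\rangle-\tau^2|\Phi|^2/2}.
\]
Let $Y$ be a sum of $d$ independent signs. Under $\mathcal L'$, we have
$\E|\Phi|^2=nd(d-1)/2$ and
\[
 \log\E Z(A)=\tau^2d(d-1)/4+n\log\E e^{\tau^2(Y^2-d)/2}.
\]
Since $\E e^{\tau^2Y^2/2}\le(1-\tau^2d)^{-1/2}$, Jensen's inequality gives
\[
 \KL(\mathcal L'\|\mathcal L_P)=n\,\E\log Z(A)-\tfrac12\tau^2\,\E|\Phi|^2
 \le n^2(\tau^2d)^2=(n\delta^2/d)^2 .
\]
Recall that $1\le n\le c\alpha d$. If this constant is small enough, both
$\TV(\mathcal L',\mathcal L_P)$ and the probability that separation fails are at most
$\alpha/10$. The error probabilities of the procedure under $\mathcal L_Q$ and $\mathcal L'$
then sum to at most $3\alpha$.

\paragraph{Queries.}
Under $\mathcal L_Q$, put $G=A$. The variables $(G,z_1,\dots,z_n)$ have the same law under
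$\mathcal L_Q$ and $\mathcal L'$, and we condition on them. With probability at least $0.9$, we
have $\|G\|\le C\delta/\sqrt d$ and $\|\Phi\|\le Cd$, since $n\le d$
\citep[Section~4.4]{Ver18}. The two experiments now differ only in the interaction matrix of
$P$, which is $G$ or $G+\tau^2\Phi$. Every matrix on the segment between these has norm at most
$1/4$.

For a given external field, let $\nu_r$ be the measure with interaction $G+r\tau^2\Phi$. By
\eqref{eq:ising},
\[
 \KL(\nu_0\|\nu_1)=\int_0^1(1-r)\Var_{\nu_r}(f_{\tau^2\Phi})\dd r
 \le d\tau^4\|\Phi\|^2\le C\delta^4/d .
\]
This bound applies to each simulation and each refresh. The chain rule and the
Bretagnolle--Huber inequality give $3\alpha\ge0.45\exp\{-C(s+\gamma N)\eps^4/d\}$. The theorem
follows because $\alpha\le1/20$.\qed

\section{Auxiliary results}

\subsection{Models with an evaluable joint density}\label{app:decoder}

The procedures of Section~\ref{sec:lower} cannot evaluate the prior density. The unknown part of
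a model can instead be placed in a decoder that the procedure may evaluate.

\begin{lemma}
Theorem~\ref{thm:lower} remains true for the class of models with a latent $u$ uniform on $[0,1]$
and likelihood $\mathcal N(g(u),I)$, where $g$ is a step function and $V_P\le V$. Here $g(u)$ is
returned with each simulated or newly sampled $u$, and the procedure may evaluate $g$ at any other
point at the cost of one simulation.
\end{lemma}

\begin{proof}
Given a procedure for this class, define one for the instances of Section~\ref{app:lower} as
follows. Attach an independent uniform label $u$ to each simulated or refreshed latent $z$, and
record $g(u)=z$. Answer an evaluation at an unrecorded point with a simulated latent, and record
it. Call the resulting law of the transcript \emph{ideal}. It suffices to show that the error
probability under this law is at most $\alpha$.

Fix an instance. For each model, let $g_L$ be constant on $L$ equal subintervals, with i.i.d.\
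values from the prior. The resulting marginal density $p_L$ converges almost surely to $p$,
pointwise and in total variation. The priors are supported in $\ball$, and their marginals are
separated by strictly more than $\eps$. The error probability for the decoders $g_L$ with lazy
samplers is therefore at most $\alpha+o(1)$ as $L\to\infty$.

Include the latents and labels of the data in the transcript. Consider a transcript whose distinct
labels lie in distinct subintervals; any fixed transcript has this property for large $L$. On such
transcripts, the density of the actual law with respect to the ideal law is the conditional
expectation, given the recorded values, of $\prod_kp(x_k)/p_L(x_k)$. The product runs over the
refreshes, and each factor uses the model that was queried. By the law of large numbers and Fatou's
lemma, this density has limit inferior at least one. Hence the actual law converges to the ideal
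law in total variation, which proves the bound on $N$. The bound on $n$ uses constant decoders.
\end{proof}

\end{document}
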